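\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\scrN}{\mathscr{N}}
\newcommand{\scrP}{\mathscr{P}}
\newcommand{\sfP}{\mathsf{P}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\Riid}{\mathsf{R}_{\mathsf{iid}}}
\newcommand{\Rbar}{\overline{\mathsf{R}}}
\newcommand{\Rbariid}{\overline{\mathsf{R}}_{\mathsf{iid}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\clip}[1]{\lVert #1\rVert_{\mathsf{clip}}}
\newcommand{\tvnorm}[1]{\lVert #1\rVert_{\mathsf{TV}}}
\newcommand{\opnorm}[1]{\lVert #1\rVert_{\mathsf{op}}}
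\newcommand{\ind}{\mathbf{1}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\title{When does mixing matter?\\ A characterization of learning with little mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ziemann and Tu showed that realizable regression from a dependent trajectory attains the iid rate after a burn-in if the hypothesis class is hypercontractive. They asked whether a condition of this kind is necessary. We find the exact condition. Cut the trajectory into blocks of one mixing time $\tau$, and clip the energy of a function on each block at the noise variance $\sigma^2$. For every class and every stationary process with summable $\phi$-mixing coefficients, the high-confidence minimax error is the modulus of continuity of the $L^2$ norm with respect to this clipped norm, up to universal constants. We deduce that a bounded, totally bounded class and its subclasses learn with little mixing if and only if the two norms are comparable at small scales. At high confidence, the worst trajectory of length $T$ is worth $T/\tau$ independent samples with noise variance $\sigma^2/\tau$. For every bounded symmetric convex class we prove this equivalence in expectation as well, up to a logarithm, for the risk conditional on the covariates. A counterexample shows that the conditioning cannot be dropped.
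\end{abstract}

\section{Introduction}

We study regression from a single trajectory:
\begin{align}\label{eq:ts}
Y_t=f_\star(X_t)+W_t,\qquad t=0,\dots,T-1.
\end{align}
The noise is a martingale difference sequence of scale $\sigma$, and the covariates are dependent. The learner knows a class $\scrF$ containing $f_\star$ and must estimate $f_\star$ in $L^2$.

If the covariates have mixing time $\tau$, the classical blocking argument \cite{yu} treats the data as $T/\tau$ independent samples. Ziemann and Tu \cite{zt} showed that this is often too pessimistic. Under a hypercontractivity condition on $\scrF$, the mixing time affects only a burn-in period, after which the risk is of the iid order. They called this \emph{learning with little mixing}, and closed their paper by asking whether identifiability conditions such as hypercontractivity or the small-ball property are necessary for it.

Later work has widened the scope of the sufficient conditions \cite{ztpm23,ztpm24}. What has been missing is a converse: a way to decide, for a given class and a given process, how much the dependence costs.

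The cost has a simple source. Suppose two hypotheses differ on a stretch of $\tau$ steps by a total squared amount well above $\sigma^2$. That stretch already tells them apart. More energy in the same stretch does nothing about the chance that no such stretch occurs. So the energy of a function should be counted only up to $\sigma^2$ per mixing time:
\begin{align}\label{eq:clipintro}
\clip{g}^2\triangleq\frac1T\sum_{\text{blocks }I}\E\min\Big\{\sigma^2,\ \sum_{t\in I}|g(X_t)|^2\Big\}.
\end{align}

\paragraph{Contributions}
Our first result (Theorem~\ref{thm:main}) shows that \eqref{eq:clipintro} determines the minimax error. Informally, once $u$ exceeds the dimension of the problem, the best error achievable with probability $1-e^{-u}$ is
\begin{align}\label{eq:informal}
\sup\big\{\norm{f-f'}_{L^2}\ :\ f,f'\in\scrF,\ \clip{f-f'}^2\lesssim\sigma^2u/T\big\}.
\end{align}
No convexity, boundedness or moment equivalence is assumed. The lower bound holds for the given process, and not only for a worst-case one.

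Second, we answer the question of \cite{zt} in their terms of expected risk after a burn-in (Theorem~\ref{thm:kappa} and Corollary~\ref{cor:iff}). A class and its subclasses learn with little mixing if and only if $\clip{g}\gtrsim\norm{g}_{L^2}$ for all small differences $g$ of hypotheses. For parametric classes there is no need to mention subclasses. Thus an identifiability condition is necessary, but it is strictly weaker than hypercontractivity and than the small-ball property.

Third, we identify the correct replacement for the blocking heuristic. In the worst case over processes,
\begin{align}\label{eq:principle}
\text{$T$ dependent samples, noise variance }\sigma^2\quad\approx\quad\text{$T/\tau$ iid samples, noise variance }\sigma^2/\tau.
\end{align}
Dependence divides the sample size and the noise variance by the same factor. It is therefore harmless when the iid rate depends only on their ratio. At high confidence, \eqref{eq:principle} holds for all classes. For bounded symmetric convex classes, Theorem~\ref{thm:convex} proves it in expectation, up to a logarithm and with no entropy assumption, for the risk conditional on the covariates. Proposition~\ref{prop:counter} shows that without this conditioning it can fail by a power of $\tau$.

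\section{Related work}

\paragraph{Learning from dependent data}
Rates free of the mixing time were obtained for linear systems in \cite{simchowitz} and for hypercontractive classes in \cite{zt}. The papers \cite{ztpm23,ztpm24} remove realizability, for linear and for weakly sub-Gaussian classes, and \cite{wt} treats switched systems. Deb and Mukherjee \cite{dm} study when slow mixing leaves the exponent of the rate unchanged. The closest lower bounds we know of are those of Nagaraj et al.\ \cite{nagaraj}, for linear regression on specially constructed Markov chains. Pathak, Wainwright and Xiao \cite{pwx} determine the minimax risk over ellipsoids for general random designs. For ellipsoids, a form of \eqref{eq:principle} can be read off their formula by Jensen's inequality. Their analysis uses linear estimators, which are not optimal over general convex classes.

\paragraph{Minimax theory}
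Theorem~\ref{thm:main} follows the program of Le Cam \cite{lecam} and Birg\'e \cite{birge06}, who build estimators from robust tests; see \cite{gv} for dependent observations. Birg\'e \cite{birge04} observed that iid regression with random design is governed by the Hellinger distance, which is a truncated $L^2$ distance. This is the case $\tau=1$ of \eqref{eq:clipintro}. The use of a modulus of continuity goes back to Donoho and Liu \cite{dl}. Lecu\'e and Mendelson \cite{lm} study minimax error at exponentially high confidence, and Mendelson \cite{mendelson} introduced the small-ball method. What we add is a two-sided identification of the testing distance of a mixing process, with constants that do not depend on the process.

The proof of Theorem~\ref{thm:convex} is of a different kind. It uses the information bound on conditional means from \cite{rz,xr} at many scales, somewhat as in chained mutual information \cite{aav}. We have not seen it used to compare two designs.

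\section{Problem formulation}

The covariates take values in a subset of a Euclidean space, and $Y_t\in\R^{d}$. We write $|\cdot|$ for the Euclidean norm. There is a filtration $\{\mathcal F_t\}$ such that $X_t$ is $\mathcal F_{t-1}$-measurable, $W_t$ is $\mathcal F_t$-measurable, and
\begin{align}\label{eq:subg}
\E[\exp\langle v,W_t\rangle\mid\mathcal F_{t-1}]\le\exp(\sigma^2|v|^2/2)\quad\text{for all }v\in\R^d.
\end{align}
The law of the covariates is $\sfP$. The loss is the square of the $L^2$ norm,
$\norm{g}^2\triangleq\frac1T\sum_t\E|g(X_t)|^2$, and $\scrF\subset L^2$. When all $X_t$ have the same law we call it $\pi$. A class is $B$-bounded if $|f(x)|\le B$ for all its members $f$ and all $x$. We assume that suprema over $\scrF$ are measurable. The letters $c,c_1,c_2,\dots$ denote positive universal constants.

Minimax quantities refer to the \emph{Gaussian model}, in which the $W_t$ are iid $N(0,\sigma^2I)$ and independent of the covariates, and $\sfP$ is known. They are
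\begin{align*}
\sfR_\sfP(\scrF,T,\sigma)&\triangleq\inf_{\widehat f}\sup_{f_\star\in\scrF}\E\norm{\widehat f-f_\star}^2,\\
\mathsf Q_\sfP(\scrF,u)&\triangleq\inf\Big\{r:\ \text{some $\widehat f$ has }\sup_{f_\star\in\scrF}\Pr(\norm{\widehat f-f_\star}>r)\le e^{-u}\Big\}.
\end{align*}
We write $\Riid(\scrF,n,s)$ for the minimax risk with $n$ iid covariates from $\pi$ and noise level $s$.

\section{Results}

\subsection{The mixing time and the clipped norm}

Let $\phi(k)$ be the supremum of $\tvnorm{\sfP_{X_{i+k:}}(\cdot\mid A)-\sfP_{X_{i+k:}}}$ over all $i$ and all events $A\in\sigma(X_{0:i})$ of positive probability. Here $X_{i+k:}$ is the whole trajectory from time $i+k$ on, and $\tvnorm{\mu-\nu}=\sup_E|\mu(E)-\nu(E)|$.

\begin{definition}[Mixing time]\label{def:tau}
A positive integer $\tau$ is a \emph{mixing time} of $\sfP$ if $\sum_{j\ge1}\phi(j\tau)\le1/16$.
\end{definition}

An infinite process with $\sum_k\phi(k)<\infty$ has a mixing time that works for all $T$. The definition also covers the setting of \cite{zt}. If $\Gamma$ is their dependency matrix, adapted from \cite{samson}, then $\lceil8\opnorm\Gamma\rceil$ is a mixing time (Appendix~\ref{app:examples}).

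Fix a mixing time $\tau$. Split $\{0,\dots,T-1\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\tau$, the last possibly shorter, and define $\clip\cdot$ by \eqref{eq:clipintro}. It is convenient to normalize:
\begin{align*}
\xi_i(g)\triangleq\min\Big\{1,\frac1{\sigma^2}\sum_{t\in I_i}|g(X_t)|^2\Big\},\qquad
\Xi(g)\triangleq\sum_i\xi_i(g),\qquad
h^2(g)\triangleq\E\,\Xi(g)=\frac T{\sigma^2}\clip g^2.
\end{align*}
Although we call it a norm, $\clip\cdot$ is not homogeneous. It satisfies the triangle inequality, as does $\sqrt\Xi$, and $\clip g\le\norm g$.

\begin{definition}[Critical dimension]\label{def:dim}
$D(\scrF)$ is the least integer $k\ge1$ for which there is a finite set $\scrN\subset\scrF$ with
\begin{align*}
\sup_{f\in\scrF}\min_{f'\in\scrN}h^2(f-f')\le k\qquad\text{and}\qquad
\max_{f\in\scrN}\sum_{f'\in\scrN}e^{-h^2(f-f')/4000}\le e^k.
\end{align*}
\end{definition}

This is a variant of the metric dimension of Le Cam and Birg\'e. If $\scrF$ has an $\e$-net in $L^2$ of size at most $\exp(T\e^2/\sigma^2)$, then $D(\scrF)\le\lceil T\e^2/\sigma^2\rceil$. So $\sigma^2D(\scrF)/T$ is never of larger order than the usual entropy bound on the iid rate, whatever the process.

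\subsection{The minimax error}

Define the modulus
$\omega(\e)\triangleq\sup\{\norm{f-f'}:f,f'\in\scrF,\ \clip{f-f'}\le\e\}$.

\begin{theorem}\label{thm:main}
Let $\scrF$ be any class and put $D=D(\scrF)$.
\begin{enumerate}[label=(\alph*)]
\item There is an estimator $\widehat f\in\scrF$ such that, under \eqref{eq:subg}, for every $f_\star\in\scrF$ and $u>0$,
\begin{align*}
\Pr\Big(\clip{\widehat f-f_\star}^2>c_1\frac{\sigma^2(D+u)}T\Big)\le e^{-u}.
\end{align*}
\item If $\sfP$ is stationary and $4\le u\le T/\tau$, then
\begin{align}\label{eq:twosided}
\frac12\,\omega\Big(\sigma\sqrt{\frac u{24T}}\Big)\ \le\ \mathsf Q_\sfP(\scrF,u)\ \le\ \omega\Big(\sigma\sqrt{\frac{c_1(D+u)}T}\Big).
\end{align}
\end{enumerate}
\end{theorem}

Part (a) says that every class is learned at the iid rate in the clipped norm, with no burn-in. Part (b) says that the price of converting back to $L^2$ cannot be avoided. For $u\ge D$, the arguments of $\omega$ on the two sides of \eqref{eq:twosided} differ by a universal factor. For a class of bounded dimension this covers a constant level of confidence. For a nonparametric class with rate $\e$, it is the confidence $1-e^{-cT\e^2/\sigma^2}$ that is customary with iid data.

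The estimator in (a) uses the clipped norm, and hence $\sfP$. Least squares needs no such knowledge, which matters for dynamical systems, where $\sfP$ depends on $f_\star$. As in \cite{zt}, put $\scrF_\star=\scrF-\{f_\star\}$, let $\mathcal N_\infty$ be the covering number in the supremum norm, and let
$\mathsf M_T\triangleq\sup_{g\in\scrF_\star}\frac1T\sum_t\big(4\langle W_t,g(X_t)\rangle-|g(X_t)|^2\big)$
be the martingale offset complexity \cite{lrs,zt}.

\begin{proposition}\label{prop:lse}
For any $r,u>0$, with probability at least $1-e^{-u}$, every least-squares estimator $\widehat f$ over $\scrF$ satisfies
\begin{align}\label{eq:lse}
\clip{\widehat f-f_\star}^2\le8\mathsf M_T+10r^2+\frac{8\sigma^2(\log\mathcal N_\infty(\scrF_\star,r)+u)}T.
\end{align}
\end{proposition}

\subsection{A necessary and sufficient condition for learning with little mixing}

In this subsection $\sfP$ is an infinite stationary process with mixing time $\tau$. The class $\scrF$ is $B$-bounded and totally bounded in $L^2(\pi)$.

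\begin{definition}[Clipping constant]
With the convention $\inf\emptyset=1$, let
\begin{align*}
\kappa(\scrF,\sfP)\triangleq\lim_{r\downarrow0}\ \inf_{\substack{g\in\scrF-\scrF\\0<\norm g\le r}}\frac{\E\min\{\sigma^2,\sum_{t<\tau}|g(X_t)|^2\}}{\tau\norm g^2}.
\end{align*}
\end{definition}

This is the fraction of the energy of a small difference that survives clipping. It lies between $\min\{1,\sigma^2/(4\tau B^2)\}$ and $1$. The next theorem shows that it is $1/\kappa$, and not $\tau$, that deflates the rate.

\begin{theorem}\label{thm:kappa}
Put $\kappa=\kappa(\scrF,\sfP)$.
\begin{enumerate}[label=(\alph*)]
\item There is a $T_0$ such that for all $T\ge T_0$ and all nonempty $\scrG\subset\scrF$,
\begin{align*}
\sfR_\sfP(\scrG,T,\sigma)\le\frac{c_2}\kappa\Big(\Riid(\scrG,\lfloor c_3\kappa T\rfloor,\sigma)+\frac{\sigma^2}T\Big).
\end{align*}
\item If $\scrF$ has pairs at arbitrarily small positive distance, then there are $T_j\to\infty$ and two-point sets $\scrG_j\subset\scrF$ with
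$\sfR_\sfP(\scrG_j,T_j,\sigma)\ge c_4\sigma^2/(\kappa T_j)$.
\end{enumerate}
\end{theorem}

To say that a constant does not depend on mixing, one needs a family of processes. Let $\scrP$ be any family of processes as above, each with its own mixing time and marginal.

\begin{corollary}\label{cor:iff}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\inf_{\sfP\in\scrP}\kappa(\scrF,\sfP)>0$.
\item There is a constant $A$ such that each $\sfP\in\scrP$ has a burn-in time after which
\begin{align*}
\sfR_\sfP(\scrG,T,\sigma)\le A\big(\Riid(\scrG,\lfloor T/A\rfloor,\sigma)+\sigma^2/T\big)\quad\text{for all nonempty }\scrG\subset\scrF.
\end{align*}
\end{enumerate}
Suppose further that $\scrF$ is parametric, in the sense that $n\Riid(\scrF,n,\sigma)$ is bounded over all $n$ and all marginals in $\scrP$. Then both are equivalent to
\begin{enumerate}[label=(\roman*),start=3]
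\item $\sup_{\sfP\in\scrP}\limsup_{T\to\infty}T\,\sfR_\sfP(\scrF,T,\sigma)<\infty$.
\end{enumerate}
\end{corollary}

Subclasses appear in (ii) because a term of order $\tau/T$ can hide behind a slower nonparametric rate. Hypercontractivity and small-ball conditions on $\scrF-\scrF$ pass to subclasses, so (ii) is the kind of conclusion they deliver.

\subsection{What a dependent sample is worth}

For $\tau\ge3$, the \emph{lazy chain} starts from $\pi$. At each step it draws a fresh point from $\pi$ with probability $3/\tau$, and otherwise stays put.

\begin{proposition}\label{prop:worst}
Every process with marginals $\pi$ and mixing time $\tau$ has
$\clip g^2\ge\E_\pi\min\{|g|^2,\sigma^2/\tau\}$.
The lazy chain has mixing time $\tau$, and for $T\ge\tau$ it satisfies the reverse inequality up to a factor of $8$.
\end{proposition}

The right-hand side is the squared clipped norm of iid data with noise variance $\sigma^2/\tau$. Also $\sigma^2/T=(\sigma^2/\tau)/(T/\tau)$. So Theorem~\ref{thm:main} gives \eqref{eq:principle} for every class, at all confidence levels in its range past the entropy bound on $D$.

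Proposition~\ref{prop:worst} also turns Corollary~\ref{cor:iff} into a condition on $\pi$ alone. If $\scrP$ consists of all stationary processes with marginal $\pi$ and summable $\phi$, then (i) holds if and only if
\begin{align}\label{eq:kappapi}
\lim_{s\downarrow0}\ \lim_{r\downarrow0}\ \inf_{\substack{g\in\scrF-\scrF\\0<\norm g\le r}}\frac{\E_\pi\min\{|g|^2,s^2\}}{\E_\pi|g|^2}>0.
\end{align}

We now prove \eqref{eq:principle} in expectation. Suppose all $X_t$ have law $\pi$. For a fixed list of points $x$, let $\rho(x,s)$ be the minimax risk over $\scrF$, still in $L^2(\pi)$, from the observations $f_\star(x_i)+sZ_i$ with independent standard Gaussian $Z_i$. Define the \emph{conditional} risks
\begin{align*}
\Rbar_\sfP(\scrF,T,\sigma)\triangleq\E\,\rho(X_{0:T-1},\sigma),\qquad
\Rbariid(\scrF,n,s)\triangleq\E_{x\sim\pi^n}\,\rho(x,s).
\end{align*}
An iid analysis bounds $\Rbariid$ whenever its good event for the covariates does not depend on $f_\star$. A lower isometry over $\scrF-\scrF$ is such an event. We need only a weak measure of dependence here:
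\begin{align*}
\beta(\ell)\triangleq\max_i\tvnorm{\sfP_{(X_{0:i},X_{i+\ell})}-\sfP_{X_{0:i}}\otimes\pi}\le\phi(\ell).
\end{align*}

\begin{theorem}\label{thm:convex}
Let $\scrF$ be convex and $B$-bounded, with $\scrF=-\scrF$. For an integer $1\le\ell\le T/2$, put $n=\lfloor T/(2\ell)\rfloor$ and
\begin{align*}
\mathsf E\triangleq\Rbariid(\scrF,n,\sigma/\sqrt\ell)+B^2n\beta(\ell).
\end{align*}
Then
\begin{align}
\sfR_\sfP(\scrF,T,\sigma)&\le c_5\log\big(2+\ell(1+B^2/\sigma^2)\big)\,\mathsf E,\label{eq:cvx1}\\
\Rbar_\sfP(\scrF,T,\sigma)&\le c_5\log\big(2+TB^2/\sigma^2\big)\,\mathsf E.\label{eq:cvx2}
\end{align}
Conversely, if $\ell$ divides $T$, the process that repeats each of $T/\ell$ iid draws $\ell$ times has $\beta(\ell)=0$ and $\Rbar_\sfP(\scrF,T,\sigma)=\Rbariid(\scrF,T/\ell,\sigma/\sqrt\ell)$.
\end{theorem}

Keeping every $\ell$th sample reduces the problem to iid data at noise level $\sigma$. Theorem~\ref{thm:convex} improves this to $\sigma/\sqrt\ell$, which is the best possible. It assumes nothing about entropy or moments, and it applies to classes such as $\ell^1$ balls, where optimal estimators are nonlinear. Its last sentence and \eqref{eq:cvx2} determine the worst conditional risk up to the logarithm, the blocking error and a factor of two in the sample size.

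One might hope to replace $\Rbariid$ by $\Riid$ in \eqref{eq:cvx1}. This is false, because repetition is not always the worst form of dependence for the unconditional risk.

\begin{proposition}\label{prop:counter}
For all large $n$, with $\ell=n^4$ and $\sigma=1$, there are a symmetric convex $\ell$-bounded class $\scrF$ and a process with $\beta(\ell)=0$ such that
$\sfR_\sfP(\scrF,2n\ell,\sigma)\ge c\,\ell^{1/4}\,\Riid(\scrF,n,\sigma/\sqrt\ell)$.
\end{proposition}

\section{Proof techniques}

We state the four lemmas behind the results. All proofs are in the appendix.

\paragraph{Rare blocks behave independently}
The usual coupling with independent blocks has an additive error, which would swamp exponentially small probabilities. We work instead with products over blocks.

\begin{lemma}\label{lem:product}
For $i=1,\dots,n$, let $\xi_i\in[0,1]$ be a function of $(X_t)_{t\in I_i}$. Put $\Xi=\sum_i\xi_i$ and $\mu=\E\,\Xi$. Then
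\begin{align}\label{eq:mgf}
\E e^{-\Xi/2}\le e^{-\mu/4}\qquad\text{and}\qquad\E e^{\Xi/3}\le e^{\mu}.
\end{align}
If moreover $\E\xi_i\le p\le1/8$ for all $i$, then $\E\prod_i(1-\xi_i)\ge e^{-3np}$.
\end{lemma}

The bounds \eqref{eq:mgf} are of the type proved by Samson \cite{samson}. The last claim goes the other way. It says that a mixing process cannot hit rare sets much more reliably than independent blocks do. Its proof is an induction in the style of the Lov\'asz local lemma \cite{el}, and it gives our lower bounds.

\begin{lemma}\label{lem:twopoint}
In the Gaussian model, let $\sfP$ be stationary and $T\ge\tau$. Let $g=f-f'$ satisfy $h^2(g)\le T/(16\tau)$. Then every estimator has
$\Pr(\norm{\widehat f-f_\star}\ge\norm g/2)\ge\frac14e^{-12h^2(g)}$ for some $f_\star\in\{f,f'\}$.
\end{lemma}

\paragraph{A robust test}
For the upper bound we compare two hypotheses by a least-squares statistic that is clipped twice. Within a block, we stop collecting evidence when the energy reaches $\sigma^2$. This rule is predictable, so it preserves the martingale structure. We then clip the total of each block, so that a few blocks on which both hypotheses are wrong cannot decide the test.

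\begin{lemma}\label{lem:test}
There are statistics $\Psi(f_1,f_2)=-\Psi(f_2,f_1)$ such that, under \eqref{eq:subg}, if $h^2(f_1-f_2)\ge2000\,h^2(f_\star-f_1)$, then
$\Pr(\Psi(f_1,f_2)\le0)\le4e^{-h^2(f_1-f_2)/2000}$.
\end{lemma}

\paragraph{Peeling off information}
Theorem~\ref{thm:convex} cannot come from simulating low-noise samples out of the trajectory, as Proposition~\ref{prop:counter} shows. Instead we use the iid estimator inside the analysis, as a compression device.

Let $g$ be half the difference of two posterior draws. Along the trajectory, $g$ is half a difference of two noise vectors, so it is sub-Gaussian. Hence a $k$-nat description of $g$ has energy $O(\sigma^2k)$ there. Passing half of that description through a low-noise subsample leaves at most $k/4$ nats, and adds at most four times the minimax risk of the subsample to the distortion. After logarithmically many rounds almost no information is left, which bounds the size of $g$.

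For $x=(x_0,\dots,x_{n\ell-1})$, let $x^{(j)}=(x_j,x_{j+\ell},\dots,x_{j+(n-1)\ell})$ and $\bar\rho(x)=\frac1\ell\sum_{j<\ell}\rho(x^{(j)},\sigma/\sqrt\ell)$.

\begin{lemma}\label{lem:peel}
Let $\scrF$ be symmetric and convex. Fix $x$ and $\lambda>0$. Let $g$ be a random element of $\scrF$ with finitely many values such that
\begin{align}
\log\E\exp\Big(\sum_t\langle v_t,g(x_t)\rangle\Big)&\le\frac{\sigma^2}2\sum_t|v_t|^2&&\text{for all }v_0,\dots,v_{n\ell-1}\in\R^d,\label{eq:A}\\
\log\E\exp\big(\lambda\langle v,g\rangle_{L^2}\big)&\le\frac\lambda2\norm v^2&&\text{for all }v\in\scrF.\label{eq:B}
\end{align}
Then $\E\norm g^2\le2\Rbariid(\scrF,n,\sigma/\sqrt\ell)+8L\bar\rho(x)$, where $L=\lceil\log_4(1+2n\ell/(\lambda\sigma^2))\rceil$.
\end{lemma}

\section{Examples of the clipping condition}

The clipping constant can be large because of the class, or because of the process.

\begin{proposition}\label{prop:examples}
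In the setting of Theorem~\ref{thm:kappa}, the following hold for every value of $\tau$.
\begin{enumerate}[label=(\alph*)]
\item If $\E_\pi|g|^4\le C\norm g^{2\alpha}$ on $\scrF-\scrF$ for some $\alpha\in(1,2]$, then $\kappa=1$. Moreover $\clip g^2\ge\frac12\min\{\norm g^2,r_\tau^2\}$ on $\scrF-\scrF$, where $r_\tau^{2\alpha-2}=2\sigma^2/(C\tau)$.
\item If $\pi(|g|\ge a\norm g)\ge b$ on $\scrF-\scrF$, then $\kappa\ge\min\{1,a^2b\}$.
\item If $(X_0,X_t)$ has a bounded density with respect to $\pi\otimes\pi$ for each $t\ge1$, then $\kappa\ge\min\{1,\sigma^2/(4B^2)\}$.
\end{enumerate}
\end{proposition}

Part (a) is the condition of \cite{zt}. Once the right-hand side of \eqref{eq:lse} is below $r_\tau^2/2$, twice its value bounds the squared $L^2$ error of least squares. For $\alpha=2$ and a rate of the form $\sigma^2k/T$, this happens at $T\gtrsim C\opnorm\Gamma k$. The corresponding burn-in in \cite{zt} has $\opnorm\Gamma^2$. Part (b) is the small-ball condition of \cite{mendelson}.

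Neither condition is necessary. Take disjoint sets with $\pi(A_j)=2^{-j}$, and let $\scrF$ consist of $0$ and the functions $\ind_{A_j}/j$. The hypotheses of (a) and (b) both fail. But differences that are small in $L^2$ are uniformly small, so $\kappa=1$ for every process.

Part (c) places no condition on the shape of the class. Every bounded, totally bounded class learns with little mixing from such a process. The mechanism is that visits to small sets do not cluster, which is familiar from kernel estimation for time series \cite{robinson}.

Thresholds show that the marginal and the mixing time do not determine the rate. Let $\pi$ be uniform on $[0,1)$, let $\sigma=1$, and let $\scrF=\{\ind_{[0,\theta]}:0\le\theta\le1\}$, whose iid risk is $O(1/T)$. For the lazy chain, $\kappa\le8/\tau$, so $\limsup_TT\,\sfR_\sfP\ge c\tau$. Now take the random walk modulo $1$ with steps uniform on $[-a,a]$. It mixes arbitrarily slowly as $a\to0$. Yet part (c) gives $\kappa\ge1/4$, so $\limsup_TT\,\sfR_\sfP$ is bounded by a universal constant.

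\section{Conclusion}

In realizable regression, the price of dependence is the energy lost by clipping each mixing time at the noise variance. This gives the high-confidence minimax error for every class and every stationary process with a mixing time, and a necessary and sufficient condition for learning with little mixing. It also explains the phenomenon: in the worst case, dependence deflates the noise variance along with the sample size.

Some questions remain. The two sides of \eqref{eq:twosided} need not match when $u\ll D$. The minimax estimators use $\sfP$ and are not computationally efficient. Theorem~\ref{thm:convex} assumes that the noise is independent of the covariates, and we have not determined whether its logarithms are needed.

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:lse}}

\subsection{Proof of Lemma~\ref{lem:product}}

Write $p_i=\E\xi_i$ and $\phi_j=\phi(j\tau)$. Let $\mathcal G_i$ be generated by the covariates in the first $i$ blocks. Fix a sign $\varsigma\in\{\pm1\}$, and define probability measures by $Q_{-1}=Q_0=\Pr$ and
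\begin{align*}
q_i=\E_{Q_{i-1}}\xi_i,\qquad\frac{dQ_i}{dQ_{i-1}}=\frac{1+\varsigma\xi_i}{1+\varsigma q_i}.
\end{align*}
The denominators are positive in each use below. By construction,
$\E\prod_i(1+\varsigma\xi_i)=\prod_i(1+\varsigma q_i)$.

For $b\ge i+2$, the variable $G=\E[\xi_b\mid\mathcal G_i]$ satisfies $|G-p_b|\le\phi_{b-i-1}$ almost surely. The densities of $Q_i$ and $Q_{i-1}$ are $\mathcal G_i$-measurable, so
\begin{align*}
|\E_{Q_i}\xi_b-\E_{Q_{i-1}}\xi_b|
=\frac{|\E_{Q_{i-1}}(\xi_i-q_i)(G-p_b)|}{1+\varsigma q_i}
\le\frac{2q_i(1-q_i)\phi_{b-i-1}}{1+\varsigma q_i}\le2q_i\phi_{b-i-1}.
\end{align*}
Here we used that a $[0,1]$-valued variable with mean $q$ has mean absolute deviation at most $2q(1-q)$. Summing over $i$ gives
\begin{align}\label{eq:drift}
|\E_{Q_{b-2}}\xi_b-p_b|\le2\sum_{i\le b-2}\phi_{b-i-1}q_i.
\end{align}

Suppose first that $\xi_i=0$ for all $i$ of one parity. For each $b$, either $\xi_b=0$ or $Q_{b-1}=Q_{b-2}$, so $q_b=\E_{Q_{b-2}}\xi_b$. Summing \eqref{eq:drift} over $b$ gives $|\sum_bq_b-\mu|\le\frac18\sum_bq_b$. Hence
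\begin{align*}
\E\prod_i(1-\xi_i)\le e^{-8\mu/9}\quad(\text{when all }\xi_i<1),\qquad\E\prod_i(1+\xi_i)\le e^{8\mu/7}.
\end{align*}
Apply the first bound to the variables $1-e^{-\xi_i}\ge(1-1/e)\xi_i$. This gives $\E e^{-\Xi}\le e^{-\mu/2}$. Since $e^{2\xi/3}\le1+\xi$ on $[0,1]$, the second gives $\E e^{2\Xi/3}\le e^{8\mu/7}$. For general $\xi_i$, split $\Xi$ by parity and use Cauchy--Schwarz. This proves \eqref{eq:mgf}.

For the last claim take $\varsigma=-1$ and use all blocks. We show by induction that $q_b\le2p$. If this holds before $b$, then, with $q_0=0$, \eqref{eq:drift} gives
\begin{align*}
q_b\le\frac{\E_{Q_{b-2}}\xi_b}{1-q_{b-1}}\le\frac{p+2p/8}{3/4}\le2p.
\end{align*}
So $\E\prod_i(1-\xi_i)\ge(1-2p)^n\ge e^{-3np}$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:twopoint}}

Let $P$ and $P'$ be the laws of the data under $f$ and $f'$. Integrating out the Gaussian noise,
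\begin{align*}
\int\sqrt{dP\,dP'}=\E\exp\Big(-\frac1{8\sigma^2}\sum_t|g(X_t)|^2\Big)\ge\E\prod_i(1-\xi_i(g)).
\end{align*}
Put $p=\E\xi_1(g)$. By stationarity, $\E\xi_i(g)\le p$ for all $i$, and $p\le h^2(g)/\lfloor T/\tau\rfloor\le1/8$. There are at most $2\lfloor T/\tau\rfloor$ blocks, so Lemma~\ref{lem:product} bounds the last display below by $e^{-6h^2(g)}$. Le Cam's inequality \cite[Lemma 2.3]{tsybakov} gives
\begin{align*}
\int\min(dP,dP')\ge\tfrac12\Big(\int\sqrt{dP\,dP'}\Big)^2\ge\tfrac12e^{-12h^2(g)}.
\end{align*}
No estimate is at distance less than $\norm g/2$ from both $f$ and $f'$. So the two error probabilities sum to at least $\int\min(dP,dP')$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:test}}

Put $\Delta_t=(f_1-f_2)(X_t)/\sigma$ and $\xi_i=\xi_i(f_1-f_2)$. For $t\in I_i$, define $\eta_t\in[0,1]$ by
\begin{align*}
\eta_t|\Delta_t|^2=\min\Big\{1,\sum_{t'\in I_i,\,t'\le t}|\Delta_{t'}|^2\Big\}-\min\Big\{1,\sum_{t'\in I_i,\,t'<t}|\Delta_{t'}|^2\Big\},
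\end{align*}
with $\eta_t=0$ if $\Delta_t=0$. Then $\eta_t\Delta_t$ is $\mathcal F_{t-1}$-measurable, and
$\sum_{t\in I_i}\eta_t^2|\Delta_t|^2\le\sum_{t\in I_i}\eta_t|\Delta_t|^2=\xi_i$. Let $\psi$ be the projection of $\R$ onto $[-9,9]$, and set
\begin{align*}
\Psi(f_1,f_2)=\sum_i\psi(S_i),\qquad S_i=\frac1\sigma\sum_{t\in I_i}\eta_t\Big\langle\Delta_t,\ Y_t-\frac{f_1+f_2}2(X_t)\Big\rangle.
\end{align*}
This statistic is antisymmetric.

Write $S_i=\xi_i/2+N_i+b_i$, where $N_i=\sigma^{-1}\sum_{t\in I_i}\eta_t\langle\Delta_t,W_t\rangle$. By Cauchy--Schwarz,
\begin{align*}
|b_i|\le\sqrt{\xi_iE_i}\le\xi_i/8+2E_i,\qquad E_i=\sigma^{-2}\sum_{t\in I_i}|(f_\star-f_1)(X_t)|^2.
\end{align*}
We have $\psi(y+b)\ge\psi(y)-\min\{|b|,18\}$ and $\psi(y)\ge y-y^2/36$. Also $(\xi_i/2+N_i)^2\le\xi_i/2+2N_i^2$. With $\Xi=\Xi(f_1-f_2)$ and $\Xi'=\Xi(f_\star-f_1)$, it follows that
\begin{align}\label{eq:psilower}
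\Psi(f_1,f_2)\ge\frac\Xi2+\sum_iN_i-\frac1{36}\Big(\frac\Xi2+2\sum_iN_i^2\Big)-\frac\Xi8-18\,\Xi'.
\end{align}

By \eqref{eq:subg}, for each $\theta\in\R$ the variable $\exp(\theta N_i-\theta^2\xi_i/2)$ has conditional mean at most one given $\mathcal F_{\min I_i-1}$. Integrate over $\theta\sim N(0,1)$, as in the method of mixtures \cite{dkl}. The same bound then holds for
\begin{align*}
(1+\xi_i)^{-1/2}\exp\Big(\frac{N_i^2}{2(1+\xi_i)}\Big)\ge\exp\Big(\frac{N_i^2}4-\frac{\xi_i}2\Big).
\end{align*}
Multiply each of these two families over the blocks, taking $\theta=-1/4$ in the first. Apply Markov's inequality to the two products and to \eqref{eq:mgf}. With $\mu=\E\,\Xi$ and $\mu'=\E\,\Xi'$, we find that with probability at least $1-4e^{-v}$,
\begin{align*}
\sum_iN_i\ge-\frac\Xi8-4v,\qquad\sum_iN_i^2\le2\,\Xi+4v,\qquad\Xi\ge\frac\mu2-2v,\qquad\Xi'\le3\mu'+3v.
\end{align*}
On this event \eqref{eq:psilower} gives
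\begin{align*}
\Psi(f_1,f_2)\ge\Xi/8-5v-18\,\Xi'\ge\mu/16-54\mu'-60v.
\end{align*}
This is positive if $\mu>0$, $\mu'\le\mu/2000$ and $v=\mu/2000$. If $\mu=0$ there is nothing to prove. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\scrN$ be as in Definition~\ref{def:dim} with $k=D$. Following \cite{birge06}, let $\widehat f$ minimize over $\scrN$ the criterion
\begin{align*}
\chi(f)=\max\{h^2(f-f'):f'\in\scrN,\ \Psi(f,f')\le0\}.
\end{align*}
Choose $f_1\in\scrN$ with $h^2(f_\star-f_1)\le D$. One of $\Psi(f_1,\widehat f)$ and $\Psi(\widehat f,f_1)$ is nonpositive, so
$h^2(\widehat f-f_1)\le\max\{\chi(f_1),\chi(\widehat f)\}=\chi(f_1)$.
For $y=4000(D+u+2)$, Lemma~\ref{lem:test} gives
\begin{align*}
\Pr(\chi(f_1)>y)\le\sum_{f'\in\scrN:\ h^2(f_1-f')>y}4e^{-h^2(f_1-f')/2000}\le4e^{D-y/4000}\le e^{-u}.
\end{align*}
Outside this event, $h^2(\widehat f-f_\star)\le2D+2y\le c_1(D+u)$. This proves (a), and with it the upper bound in (b).

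For the lower bound, let $f,f'\in\scrF$ satisfy $h^2(f-f')\le u/24$. Lemma~\ref{lem:twopoint} applies because $4\le u\le T/\tau$. It gives an error of at least $\norm{f-f'}/2$ with probability at least $\frac14e^{-u/2}>e^{-u}$. Take the supremum over such pairs. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:lse}}

Take a minimal $r$-net of $\scrF_\star$ in the supremum norm, and put $v=\log\mathcal N_\infty(\scrF_\star,r)+u$. By \eqref{eq:mgf} and a union bound, with probability at least $1-e^{-u}$ every net point $g'$ has $h^2(g')\le2\,\Xi(g')+4v$. If $g$ is within $r$ of $g'$, the triangle inequality gives
\begin{align*}
h^2(g)\le2h^2(g')+2Tr^2/\sigma^2,\qquad\Xi(g')\le2\,\Xi(g)+2Tr^2/\sigma^2.
\end{align*}
Hence $h^2(g)\le8\,\Xi(g)+10Tr^2/\sigma^2+8v$ on $\scrF_\star$. For $g=\widehat f-f_\star$, optimality of $\widehat f$ gives $\sum_t|g(X_t)|^2\le2\sum_t\langle W_t,g(X_t)\rangle$. Therefore $\sigma^2\,\Xi(g)\le\sum_t|g(X_t)|^2\le T\mathsf M_T$. \hfill$\blacksquare$

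\section{Proofs of Theorem~\ref{thm:kappa} and Corollary~\ref{cor:iff}}

\subsection{Proof of Theorem~\ref{thm:kappa}}

\paragraph{Part (a)}
The ratio in the definition of $\kappa$ is at least $\kappa/2$ when $\norm g$ is at most some $r_0>0$. For every $g\in\scrF-\scrF$ it is at least $\kappa_0=\min\{1,\sigma^2/(4\tau B^2)\}$. For $T\ge\tau$, full blocks make up at least half of the trajectory. So with $r^2=\kappa_0r_0^2$,
\begin{align}\label{eq:compare}
\clip g^2\ge\frac\kappa4\min\{\norm g^2,r^2\}\qquad\text{for all }g\in\scrF-\scrF.
\end{align}

Put $a=\kappa T/(16000\sigma^2)$ and $n=\lfloor\kappa T/128000\rfloor$, so that $4n/\sigma^2\le a/2$. Put $\e^2=8\Riid(\scrG,n,\sigma)+\sigma^2/T$. Let $\scrN$ be a maximal $\e$-separated subset of $\scrG$ in $L^2$. It is finite by total boundedness.

Let $S\subset\scrN$ lie in a ball of radius $\sqrt v$, with $|S|\ge2$. With $n$ iid samples, the Kullback--Leibler divergences between its elements are at most $2nv/\sigma^2$. Fano's inequality gives
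\begin{align*}
\frac{\e^2}8\ge\Riid(\scrG,n,\sigma)\ge\frac{\e^2}4\Big(1-\frac{2nv/\sigma^2+\log2}{\log|S|}\Big).
\end{align*}
So every ball of radius $\sqrt v$ contains at most $4e^{av/2}$ points of $\scrN$. It follows that for each $f\in\scrN$,
\begin{align*}
\sum_{f'\in\scrN}e^{-a\norm{f-f'}^2}=\int_0^\infty\#\{f'\in\scrN:\norm{f-f'}^2\le v\}\,ae^{-av}\,dv\le8.
\end{align*}
If $K$ balls of radius $r$ cover $\scrF$, then also $|\scrN|\le4Ke^{ar^2/2}$. By \eqref{eq:compare},
\begin{align*}
\sum_{f'\in\scrN}e^{-h^2(f-f')/4000}\le8+|\scrN|e^{-ar^2}\le8+4Ke^{-ar^2/2}.
\end{align*}
This is at most $e^3$ for $T$ past a threshold that does not depend on $\scrG$. Since $\clip\cdot\le\norm\cdot$ and $T\e^2/\sigma^2\ge1$, we conclude that $D(\scrG)\le3T\e^2/\sigma^2$.

We also have $\sup_{\scrG\subset\scrF}D(\scrG)=o(T)$. Indeed, for each $\e'>0$, all subclasses have $\e'$-nets of a common finite size.

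Let $\widehat f$ be the estimator of Theorem~\ref{thm:main} for $\scrG$, and put $g=\widehat f-f_\star$. By \eqref{eq:compare},
\begin{align*}
\norm g^2\le\frac4\kappa\clip g^2+4B^2\ind\{\clip g^2\ge\kappa r^2/4\}.
\end{align*}
By Theorem~\ref{thm:main}(a), the first term has mean at most $4c_1\sigma^2(D(\scrG)+1)/(\kappa T)\le16c_1\e^2/\kappa$. Since $D(\scrG)=o(T)$, the mean of the second term is exponentially small in $T$, uniformly in $\scrG$ and $f_\star$. It is eventually at most $\sigma^2/T$.

\paragraph{Part (b)}
Choose $g_j=f_j-f_j'$ with $0<\norm{g_j}\to0$ and with ratio at most $2\kappa$. Put $T_j=\tau\lceil\sigma^2/(\kappa\tau\norm{g_j}^2)\rceil$, which tends to infinity. At horizon $T_j$ we have $h^2(g_j)\le2\kappa T_j\norm{g_j}^2/\sigma^2\le3$ for large $j$. Lemma~\ref{lem:twopoint} then gives
$\sfR_\sfP(\{f_j,f_j'\},T_j,\sigma)\ge c_4\norm{g_j}^2\ge c_4\sigma^2/(\kappa T_j)$. \hfill$\blacksquare$

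\subsection{Proof of Corollary~\ref{cor:iff}}

The iid risk is nonincreasing in the sample size, so Theorem~\ref{thm:kappa}(a) shows that (i) implies (ii).

For the converse, consider a two-point class $\scrG$ with difference $g$. With $n$ iid samples, the likelihood ratio test errs with probability at most
\begin{align*}
\big(\E_\pi e^{-|g|^2/(8\sigma^2)}\big)^n\le\exp\Big(-\frac{n\norm g^2}{8\sigma^2+4B^2}\Big),
\end{align*}
where we used $1-e^{-y}\ge y/(1+y)$. Hence $\Riid(\scrG,n,\sigma)\le(8\sigma^2+4B^2)/n$. If (ii) holds, Theorem~\ref{thm:kappa}(b) gives $c_4\sigma^2/\kappa\le A^2(8\sigma^2+4B^2)+A\sigma^2$ for each process to which it applies. For the other processes $\kappa=1$. This proves (i).

For a parametric class, (ii) with $\scrG=\scrF$ implies (iii). Finally (iii) implies (i) by Theorem~\ref{thm:kappa}(b), because the risk over $\scrF$ is at least the risk over a subclass. \hfill$\blacksquare$

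\section{Proofs of Theorem~\ref{thm:convex} and Proposition~\ref{prop:counter}}

We use two standard facts. The Donsker--Varadhan inequality is $\E_QF\le\mathsf{KL}(Q\|P)+\log\E_Pe^F$. Mutual information satisfies $I(U;U')\le\E\,\mathsf{KL}(P_{U'\mid U}\|Q)$ for every fixed law $Q$.

\subsection{Proof of Lemma~\ref{lem:peel}}

Put $s=\sigma/\sqrt\ell$ and $V=\E\norm g^2$. Consider the distortion-rate function
\begin{align*}
\delta(k)=\inf\big\{\E\norm{g-\E[g\mid U]}^2:\ I(g;U)\le k\big\},
\end{align*}
where $U$ ranges over random variables jointly distributed with $g$. Fix such a $U$ and put $M=\E[g\mid U]$. By convexity, $M\in\scrF$.

Apply Donsker--Varadhan to the conditional law of $g$ given $U$. Use \eqref{eq:A} with $v_t=M(x_t)/\sigma^2$, and use \eqref{eq:B} with $v=M$. Averaging over $U$ gives
\begin{align}\label{eq:dv}
\E\sum_t|M(x_t)|^2\le2\sigma^2k,\qquad\E\norm M^2\le2k/\lambda.
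\end{align}

\emph{Small $k$.} Since $\E\norm{g-M}^2=V-\E\norm M^2$, we have
\begin{align}\label{eq:bottom}
\delta(k)\ge V-2k/\lambda.
\end{align}

\emph{One round.} Let $J$ be uniform on $\{0,\dots,\ell-1\}$, and let $Z_1,\dots,Z_n$ be standard Gaussian. Take these independent of each other and of $(g,U)$. Define
\begin{align*}
U'=\Big(J,\ \big(\tfrac12M(x^{(J)}_i)+sZ_i\big)_{i\le n}\Big).
\end{align*}
We compare with the law of $U'$ when $M=0$. By data processing and \eqref{eq:dv},
\begin{align*}
I(g;U')\le I(U;U')\le\frac1{8s^2}\cdot\frac1\ell\,\E\sum_t|M(x_t)|^2\le\frac k4.
\end{align*}
Given $J=j$, the variable $U'$ is a sample from the design $x^{(j)}$ with noise level $s$ and regression function $M/2\in\scrF$. A Bayes risk is at most the minimax risk. So $\widehat M=\E[M\mid U']$ satisfies $\E\norm{M-\widehat M}^2\le4\bar\rho(x)$. As $\E[g\mid U,U']=M$, we have
$\E\norm{g-\widehat M}^2=\E\norm{g-M}^2+\E\norm{M-\widehat M}^2$. Taking the infimum over $U$ gives
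\begin{align}\label{eq:round}
\delta(k/4)\le\delta(k)+4\bar\rho(x).
\end{align}

\emph{Large $k$.} Let $U$ consist of $n$ fresh iid covariates from $\pi$, with responses generated from $g$ at noise level $s$. Then $I(g;U)\le k_1\triangleq nV/(2s^2)$. Hence $\delta(k_1)\le\Rbariid(\scrF,n,s)$.

The choice of $L$ gives $2\cdot4^{-L}k_1/\lambda\le V/2$. Using \eqref{eq:bottom} once and \eqref{eq:round} $L$ times,
\begin{align*}
V/2\le\delta(4^{-L}k_1)\le\Rbariid(\scrF,n,s)+4L\bar\rho(x).\tag*{$\blacksquare$}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:convex}}

\paragraph{Reduction to finite priors}
We use the following form of Fan's theorem \cite{fan}. Suppose a real function is convex and lower semicontinuous in its first argument on a compact convex set, and affine in its second argument on a convex set. Then the minimum over the first argument and the supremum over the second can be exchanged.

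For a fixed or a random design, let $P_0$ be the law of the data when $f_\star=0$. It dominates the other data laws. The estimators with values in the ball of radius $B$ of $L^2(\pi)$ form a weakly compact convex subset of $L^2(P_0;L^2(\pi))$. The risk at each $f$ is convex. It is lower semicontinuous in norm by Fatou's lemma, and hence also weakly. So it suffices to bound the Bayes risk of every finitely supported prior on $\scrF$.

Fix $X_{0:n\ell-1}=x$. Draw $f$ from the prior and generate the data, which include $Y_{0:n\ell-1}$. Draw $f'$ from the posterior, conditionally independently of $f$, and put $g=(f-f')/2\in\scrF$. The Bayes risk is $2\E\norm g^2$.

The pairs $(f,\text{data})$ and $(f',\text{data})$ have the same law. So $W_t=Y_t-f(x_t)$ and $W_t'=Y_t-f'(x_t)$ are both iid $N(0,\sigma^2I)$ sequences. Since $g(x_t)=(W_t'-W_t)/2$, convexity of the exponential gives \eqref{eq:A}.

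By telescoping, the law of each progression $X^{(j)}$ is within $n\beta(\ell)$ of $\pi^n$ in total variation. Since $\rho\le B^2$, we have
\begin{align}\label{eq:rhobar}
\E\,\bar\rho(X_{0:n\ell-1})\le\mathsf E.
\end{align}

\paragraph{Proof of \eqref{eq:cvx2}}
Use only the first $n\ell$ observations. The law of $g$ is symmetric and $\norm g\le B$, so \eqref{eq:B} holds with $\lambda=1/B^2$. Lemma~\ref{lem:peel} gives, for every $x$,
\begin{align*}
\rho(x,\sigma)\le4\mathsf E+16\lceil\log_4(1+TB^2/\sigma^2)\rceil\,\bar\rho(x).
\end{align*}
Now take expectations and use \eqref{eq:rhobar}.

\paragraph{Proof of \eqref{eq:cvx1}}
Use in addition the $n$ observations $(\tilde X_i,\tilde Y_i)$ at the times $n\ell-1+i\ell$, for $i=1,\dots,n$. At a cost of $n\beta(\ell)$ in total variation, and so of $4B^2n\beta(\ell)$ in risk, we may take the $\tilde X_i$ to be iid from $\pi$ and independent of $X_{0:n\ell-1}$.

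Put $K=B^2+\sigma^2$ and $\theta=1/(4K)$. We claim that \eqref{eq:B} now holds with $\lambda=n\theta$. Fix $v\in\scrF$ and put $\zeta=\frac1n\sum_i\langle v(\tilde X_i),\tilde Y_i\rangle$. Then
\begin{align*}
\langle v,g\rangle_{L^2}=\tfrac12\big(\langle v,f\rangle_{L^2}-\zeta\big)+\tfrac12\big(\zeta-\langle v,f'\rangle_{L^2}\big).
\end{align*}
By convexity, it suffices to show that $\log\E\exp(\pm\lambda(\zeta-\langle v,f\rangle_{L^2}))\le\lambda\norm v^2/2$ for each fixed $f$.

Integrating out the noise of one observation gives $\E\exp(\pm\theta\langle v(\tilde X),\tilde Y\rangle)=\E_\pi e^z$, where $z=\pm\theta\langle v,f\rangle+\theta^2\sigma^2|v|^2/2$ pointwise. We have $|z|\le\frac98\theta B|v|\le1$, so $e^z\le1+z+z^2$. Therefore
\begin{align*}
\log\E_\pi e^z\le\pm\theta\langle v,f\rangle_{L^2}+2K\theta^2\norm v^2=\pm\theta\langle v,f\rangle_{L^2}+\theta\norm v^2/2.
\end{align*}
Summing over the $n$ independent observations proves the claim.

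Lemma~\ref{lem:peel} now applies with $L=\lceil\log_4(1+8\ell K/\sigma^2)\rceil$. Average over $x$ using \eqref{eq:rhobar}. The Bayes risk is at most $4\mathsf E+16L\mathsf E+4B^2n\beta(\ell)$, which gives \eqref{eq:cvx1}.

\paragraph{The converse}
In the repeated process, $X_{i+\ell}$ is independent of $X_{0:i}$. The averages of the $\ell$ responses at each draw are sufficient statistics, and their noise level is $\sigma/\sqrt\ell$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:counter}}

The class contains a nuisance with rare spikes of both signs. Low-noise iid samples can exploit its symmetry. Along the trajectory, the positive spikes are bunched together and usually missed, while the negative ones are spread out and look like a shift.

\paragraph{Construction}
Put $T=2n\ell$, $s=\ell^{-1/2}$, $q=1/(100n)$, $A=s/q$ and $\e_0=1/(100T)$. Define $H>0$ by $H^2\e_0=100n^2s^2$. Let $N$ be large, depending on $n$.

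A covariate is a vector $(z,x_1,\dots,x_N)$, and the $N+1$ coordinate paths are independent. The path of $z$ is iid Bernoulli$(\e_0)$. The path of $x_j$ consists of independent blocks of length $\ell$. With probability $q/(1+q)$, a block is constant and equal to $A$. Otherwise its entries are iid, equal to $-A$ with probability $q$ and to $0$ with probability $1-q$.

Thus $\beta(\ell)=0$. Under $\pi$, each $x_j$ takes each of the values $\pm A$ with probability $q/(1+q)$. Let
\begin{align*}
\scrF=\Big\{\theta(s+Hz)+\sum_jw_jx_j:\ |\theta|\le1,\ \sum_j|w_j|\le1\Big\}.
\end{align*}
This class is symmetric and convex, and it is bounded by $s+H+A=O(n^{3/2})$.

\paragraph{Independent samples}
The nuisance $\nu=\sum_jw_jx_j$ is symmetric and independent of $z$. It has $\E|\nu|\le2s$ and $\E\nu^2\le2qA^2=200ns^2$. At noise level $s$, with $\mathrm i$ the imaginary unit,
\begin{align*}
\E\,\ind\{z=0\}e^{\mathrm iY/(10s)}=\gamma e^{\mathrm i\theta/10},\qquad\gamma=(1-\e_0)\,\E\cos\frac{\nu+sZ}{10s}\ge\frac12.
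\end{align*}
The empirical version of this mean has variance at most $1/n$. So ten times its argument is an estimate $\widehat\theta$ with $\E(\widehat\theta-\theta)^2=O(1/n)$. Since $\norm{s+Hz}^2=O(n^2s^2)$, the estimator $\widehat\theta(s+Hz)$ shows that $\Riid(\scrF,n,s)=O(ns^2)$.

\paragraph{The trajectory}
For $\varsigma\in\{\pm1\}$, let $P_\varsigma$ be the law of the data when $f_\star=\varsigma(s+Hz+x_j)$ with $j$ uniform. Two such functions with opposite signs are at squared distance at least $4H^2\e_0=400n^2s^2$. It suffices to prove that $\tvnorm{P_+-P_-}\le1/2$, since then $\sfR_\sfP\ge cn^2s^2$.

Given the covariates, the density of the responses is an average of $N$ terms, which are iid given the path of $z$. Let $N\to\infty$. By the law of large numbers and dominated convergence, the total variation distance from $P_\varsigma$ to the law in which $x_j$ is replaced by an unobserved independent copy of its path tends to zero.

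Under that law, with probability at least $1-T\e_0-2nq=0.97$, the path of $z$ vanishes and the hidden path has no block equal to $A$. Given this event, the responses are independent of the covariates and iid, of the form $v+Z$. Here $v=\varsigma(s-Ab)$ with $b\sim\mathrm{Bernoulli}(q)$. Note that $\E v=0$ and, for large $n$, $|v|\le A\le1$. With $v'$ an independent copy of $v$,
\begin{align*}
\chi^2\big(\mathrm{law}(v+Z),N(0,1)\big)=\E e^{vv'}-1\le(\E v^2)^2\le(qA^2)^2=(100n/\ell)^2.
\end{align*}
Multiplied by $T$, this is $O(1/n)$. So for large $N$, both $P_+$ and $P_-$ are within $0.04+O(n^{-1/2})$ of one common law. \hfill$\blacksquare$

\section{Remaining proofs}\label{app:examples}

\subsection{The dependency matrix}

The matrix $\Gamma$ of \cite{zt} is upper triangular with unit diagonal. For $i<j$, its entries are given by $\Gamma_{ij}^2=2\sup_{A\in\sigma(X_{0:i})}\tvnorm{\sfP_{X_{j:}}(\cdot\mid A)-\sfP_{X_{j:}}}$. Thus $\Gamma_{i'j'}\ge\Gamma_{ij}$ whenever $i\le i'<j'\le j$.

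Evaluating the quadratic form of $\Gamma$ at the indicator of $\{i,\dots,i+k\}$ gives $\opnorm\Gamma\ge k\Gamma_{i,i+k}/2$. So $\phi(k)\le2\opnorm\Gamma^2/k^2$. For $\tau\ge8\opnorm\Gamma$ we get $\sum_j\phi(j\tau)\le\frac1{32}\sum_jj^{-2}\le\frac1{16}$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:worst}}

For at most $\tau$ nonnegative numbers $V_t$, we have $\min\{\sigma^2,\sum_tV_t\}\ge\sum_t\min\{\sigma^2/\tau,V_t\}$. This gives the first claim.

The lazy chain has $\phi(k)\le e^{-3k/\tau}$, and $\sum_{j\ge1}e^{-3j}\le1/16$. The refresh times cut a block into at most $4$ runs on average. Given these times, the value of each run has law $\pi$. By subadditivity, each block contributes at most $4\E_\pi\min\{\sigma^2,\tau|g|^2\}$ to $T\clip g^2$. There are at most $2T/\tau$ blocks.

With $T=\tau$, these bounds show that the infimum of $\kappa$ over processes with marginal $\pi$ is within a factor of $8$ of the limit in \eqref{eq:kappapi}. \hfill$\blacksquare$

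\subsection{Proof of Proposition~\ref{prop:examples}}

(a) Apply $\min\{\sigma^2,V\}\ge V-V^2/(4\sigma^2)$ to the energy $V$ of a block $I$, and use $V^2\le\tau\sum_{t\in I}|g(X_t)|^4$. This gives
\begin{align*}
\clip g^2\ge\norm g^2-\frac{C\tau}{4\sigma^2}\norm g^{2\alpha}.
\end{align*}
Hence $\kappa=1$, and the second claim holds when $\norm g\le r_\tau$. A larger $g$ can be scaled down to norm $r_\tau$. Doing so preserves the moment inequality and does not increase the clipped norm.

(b) By Proposition~\ref{prop:worst}, $\clip g^2\ge b\min\{a^2\norm g^2,\sigma^2/\tau\}$.

(c) Put $V_t=\min\{1,|g(X_t)|^2/\sigma^2\}$. Then
\begin{align*}
\xi_1(g)\ge1-\prod_{t<\tau}(1-V_t)\ge\sum_{t<\tau}V_t-\sum_{t<t'<\tau}V_tV_{t'}.
\end{align*}
The density bounds give $\E V_tV_{t'}=O((\E V_0)^2)=O(\norm g^4)$ as $\norm g\to0$. Finally, $|g|\le2B$ gives $\sigma^2\E V_0\ge\min\{1,\sigma^2/(4B^2)\}\norm g^2$. \hfill$\blacksquare$

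\end{document}
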